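# Resetting Keys Against Any Attacker: Near-Optimal Regret in the FlipIt Game

Claude

*Autonomous unpublished manuscript*

## Abstract

A defender facing stealthy takeovers must decide when to reset a resource, although it may never see how long the resource was compromised. Existing learning guarantees for this problem assume that the attacker follows a fixed law. We remove that assumption. In the FlipIt game with horizon $T$ and move cost $k$, we give a defender with last-move feedback whose regret against the best periodic strategy with random phase is $O(\sqrt{kT}\log(T/k))$ on every attack sequence. The same algorithm handles censored attack times whose distribution changes arbitrarily. Against fully adaptive attackers, a second algorithm attains the same regret relative to the best exponential strategy, using one bit of feedback per move. Both FlipIt bounds are optimal up to the logarithm. Finally, we characterize the stationary strategies that can be competed with under adaptive attacks. They are exactly those that never outperform exponential play.

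## 1 Introduction

Keys, passwords and virtual machines are refreshed because they may have been compromised without notice. Refreshing often is expensive, while refreshing rarely leaves an intruder in place. The FlipIt game (van Dijk et al. 2013) is the standard model of this tradeoff. Either player can seize a resource at any time for a fee, and neither learns anything except when it moves.

Most results on FlipIt assume a known opponent. Zheng, Shroff and Mohapatra (2017) proposed to learn the defense instead. They studied a variant with independent, identically distributed attack times and obtained $O(T^{2/3})$ regret over a continuum of periods. They also identified two broader goals: adaptive defense under partial feedback, and robustness to *dynamic* attackers whose behavior varies arbitrarily.

Dynamic attacks create a difficulty that ordinary bandit problems do not have. The defender's moves are also its only observations. A nearly periodic defender can therefore become synchronized with the attacks, which corrupts both its payoff and its data. Breaking the synchronization with extra moves is costly. Balancing this cost against slow updates leads to $T^{2/3}$ regret.

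We determine the optimal regret in FlipIt, up to a logarithm, against both non-adaptive and adaptive attackers.

- **Non-adaptive attackers.** With last-move feedback, regret $O(\sqrt{kT}\log(T/k))$ is achievable against all stationary strategies, including periodic ones of every period (Theorem 1). The theorem also gives $O(\sqrt T\log T)$ regret for dynamic attacks in the model of Zheng et al., for linear and convex losses.
- **Adaptive attackers.** One bit per move suffices for regret $7\sqrt{kT}\ln(T/k)$ against the best exponential strategy in hindsight. The attacker may learn the entire history whenever it moves (Theorem 2).
- **Limits.** The exponential benchmark is the strongest possible. If a stationary strategy beats exponential play of the same rate on even one attack sequence, an adaptive attacker forces linear regret against a rescaling of it (Theorem 3). Regret $\Omega(\sqrt{kT})$ is unavoidable under any feedback (Theorem 4).

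Our benchmarks have a random phase, so they do not align their moves with individual attacks. Against an adaptive attacker, they are evaluated on the attacks that actually occurred.

## 2 Related Work

Van Dijk et al. (2013) showed that periodic play dominates other renewal strategies against a renewal opponent, but is easily exploited by an opponent with feedback. They analyzed exponential and delayed exponential defenses as alternatives. Oakley and Oprea (2019) proved that a Q-learning player converges against a periodic opponent, and Greige and Chin (2020) studied deep reinforcement learning experimentally. We know of no earlier regret bound for FlipIt against arbitrary attackers.

Related questions arise in web crawling and maintenance. Upadhyay et al. (2020) obtain $O(\sqrt T)$ regret when changes form a Poisson process of fixed rate. Ganesaraman and Kulkarni (2026) learn replacement intervals for a fixed lifetime law. The closest adversarial result is the $\tilde O(T^{2/3})$ bound of Kolobov, Bubeck and Zimmert (2020) for cache synchronization. Their model has several resources and reveals only instantaneous costs, and their analysis assumes a reset at the start of every round. Our learning rates are scaled as in their logarithmic barrier.

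We use several known ideas. Slow updates are combined with mixing as in online Markov decision processes (Even-Dar, Kakade and Mansour 2009). Successive distributions are coupled as by Geulen, Vöcking and Winzen (2010), and predictions are shifted optimistically (Rakhlin and Sridharan 2013). Our second algorithm combines a portfolio update (Cover 1991) with label-efficient sampling (Cesa-Bianchi, Lugosi and Stoltz 2005). The attacker in Theorem 3 resembles the zero-determinant strategies of Press and Dyson (2012).

## 3 Model

A defender and an attacker compete for a resource during $[0,T]$. The defender holds it initially, and afterwards it belongs to the last player who moved. In a tie the defender moves first. The attacker may move at time $0$.

Initially, and after each of its own moves, a player chooses its next move time using its feedback and private randomness. Each player makes finitely many moves almost surely. The defender's *gain* is its total time in control. Its *benefit* $B$ is its gain minus $k$ per move. It knows $k$ and $T$. Throughout, $T\ge64k$ and $\Lambda=\ln(T/k)$.

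**Feedback:** Let $A(t)$ be the time since the last attack strictly before $t$, with $A(t)=\infty$ if there is none. With *one-bit* feedback, a moving player learns whether the opponent was in control. With *last-move* feedback, it learns when the opponent last moved, so the defender sees $A(t)$. With *full-history* feedback, it learns all past moves. A *non-adaptive* attacker fixes an arbitrary sequence of moves in advance. An *adaptive* attacker may use full-history feedback.

**Benchmarks:** Take a stationary point process of rate one. Let $c(u)$ be the probability that it has a point in a given interval of length $u$, and set $c(\infty)=1$. If it is run at rate $\alpha$, independently of the attacks, its expected benefit is

$$B_c(\alpha)=\int_0^T c(\alpha A(t))\,dt-k\alpha T .$$

Periodic play with uniform phase has $c(u)=\min(1,u)$. Exponential (Poisson) play has $c(u)=1-e^{-u}$. We mark these cases by the subscripts $\mathrm{per}$ and $\exp$. The regret is

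$$R_c=\mathbb E\Big[\sup_{\alpha>0}B_c(\alpha)-B\Big].$$

Markov's inequality gives $c(u)\le\min(1,u)$, so $R_c\le R_{\rm per}$ for every stationary strategy. The periodic and exponential gains are nondecreasing in $\alpha$, with slope at most $T/\alpha$. Hence only rates $\alpha\le1/k$ matter, and raising a rate by $\epsilon$ costs at most $k\epsilon T$.

**Delayed attacks:** We also study a dynamic version of the model of Zheng et al. A reset at time $t$ triggers an attack that succeeds after an independent time $a\sim F_t$. The measurable family $(F_t)$ is arbitrary, unknown and fixed in advance. If the next reset comes $D$ later, the defender gains $\min(a,D)$. It observes $a$ if $a<D$, and otherwise learns only that $a\ge D$.

The defender may move at any time. The benchmark uses periods at most $X$, where $k\le X\le T$. Up to an end effect of $O(X)$, its expected benefit is

$$B_{\rm per}(\alpha)=\int_0^T\mathbb E_{a\sim F_t}\min(1,\alpha a)\,dt-k\alpha T. \tag{1}$$

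In this model we take the supremum in $R_{\rm per}$ over $\alpha\ge1/X$. For constant $F_t$, this is the time associative regret of Zheng et al. for linear loss, measured at a fixed time.

Formula (1) also covers FlipIt if $F_t$ is the point mass at $A(t)$. There we set $X=T$, since ignoring rates below $1/T$ costs at most $k$.

## 4 Optimal Timing Algorithms

### 4.1 Non-Adaptive Attackers

The defender perturbs its period in order to forget its phase. The main observation is that a perturbation is free if it is no larger than the learner's own uncertainty about the best rate. An uncertain learner thus forgets its phase quickly. A confident learner forgets it slowly, but also needs to change its rate slowly.

A *clock* has parameters $0<d\le\mu$. Put $\sigma=d/(12\mu)$ and call $[(1-\sigma)/\mu,(1+\sigma)/\mu]$ its *band*. Its state is a period $D$ in the band and a remaining time $r\in(0,D]$, which decreases at unit speed. When $r$ reaches zero, the clock ticks. It then redraws $D$ uniformly from the band with probability $\sigma$, and sets $r=D$.

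Redrawing preserves the uniform law of the period. The uniform law $\nu$ on the set of states is therefore stationary. Under $\nu$, for every time interval $I$,

$$\mathbb E\sum_{\text{ticks }\tau\in I}f(\tau,D_\tau)=\mu\int_I\mathbb E f(t,D)\,dt, \tag{2}$$

where $D$ is uniform on the band. This holds whether $D_\tau$ denotes the period before the tick or the period after it.

Let $\kappa=k$ in FlipIt and $\kappa=X$ for delayed attacks. For a large absolute constant $C_0$, set

$$\eta=1/\sqrt{\kappa T},\qquad \theta=100C_0\eta\Lambda,\qquad \phi(z)=1/(1+e^{-z}).$$

For each threshold $\beta\in\mathcal T=(1/X,1/k]$, the algorithm keeps a score measuring whether the rate should exceed $\beta$.

---

**Algorithm 1: Learning with a perturbed clock**

For epochs $j=1,2,\dots$:

1. **Rate selection.** Let $S_j=\sum_{i\le j-2}W_i$, and set
$$d_j=\theta+\int_{\mathcal T}\phi'(S_j)\,d\beta,\qquad L_j=C_0\Lambda/d_j,\qquad\gamma_j=6\eta L_j.$$
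Let $P_j$ equal $1$ on $[0,1/X]$, $\phi(S_j+\gamma_j)$ on $\mathcal T$, and $0$ beyond. Set $\mu_j=\theta+\int_0^\infty P_j$. Let $\nu_j$ be the stationary law of the clock with parameters $\mu_j,d_j$.

2. **Coupling.** Keep the current state $s$ with probability $\min\{1,\nu_j(s)/\nu_{j-1}(s)\}$, using densities. Otherwise *restart*: move immediately, and draw a state with density proportional to $(\nu_j-\nu_{j-1})^+$. For $j=1$, restart with a state drawn from $\nu_1$.

3. **Play.** Run the clock for time $L_j$ and move at every tick.

4. **Update.** Once the samples $(D,a)$ of this epoch are available, set
$$u_j(\beta)=\sum_{(D,a):\,a<D}Da\,\mathbb I(\beta a<1),\qquad W_j(\beta)=\eta\beta\,(u_j(\beta)-kL_j).$$

---

Each tick $\tau$ of the epoch supplies one sample. In FlipIt, $D$ is the clock's period before the tick and $a=A(\tau)$. For delayed attacks, $D$ is the period after the tick and $a$ is the attack time that the tick triggers. If a restart cuts this period short, we record $a=\infty$.

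We first collect some elementary bounds. Since $\phi'\le\phi$, we have $d_j\le\mu_j$. Every period of epoch $j$ is at most $2/\mu_j\le\min(L_j,2X)$. Thus the samples of epoch $j$ are available before epoch $j+2$, and their periods sum to at most $2L_j$. It follows that

$$|W_j|\le2\eta L_j\le0.02. \tag{3}$$

Both $\ln\phi$ and $\ln\phi'$ are 1-Lipschitz. So each of $d_j$, $L_j$ and $\mu_j$ changes by a factor of at most $2$ between consecutive epochs.

Let $\mathcal G_j$ be the history through the coupling step of epoch $j-1$, together with all samples of epochs up to $j-2$. It determines the starting time and parameters of epoch $j$. The following lemma is proved in the Appendix.

**Lemma 1.** *Given $\mathcal G_j$, the state after the coupling step of epoch $j$ is within total variation distance $k/T$ of $\nu_j$. For $j\ge2$, that step causes a restart with conditional probability $O(\eta L_j)$.*

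For a function $P:[0,\infty)\to[0,1]$, define the surrogate gain of a sample by

$$H_{D,a}[P]=\begin{cases}Da\int_0^{1/a}P(\beta)\,d\beta,&a<D,\\ D,&a\ge D,\end{cases}$$

with value $0$ when $a=0$. It lies in $[0,D]$. Writing $\mathbf 1_\alpha$ for the indicator of $[0,\alpha]$, we have

$$H_{D,a}[\mathbf 1_\alpha]\ge D\min(1,\alpha a). \tag{4}$$

Let $H_j[P]$ be the sum over the samples of epoch $j$. It equals $\int Pu_j$ plus a term independent of $P$.

The next lemma shows that neither the perturbation nor the censoring loses anything relative to the surrogate.

**Lemma 2.** *If $D$ is uniform on the band of epoch $j$, then $\mathbb E H_{D,a}[P_j]\le\mathbb E\min(a,D)$ for every $a\in[0,\infty]$.*

*Proof.* Drop the index $j$, and assume $0<a<\infty$, as the other cases are trivial. Put $m=\int P=\mu-\theta$. If $a$ lies below the band, the left side is at most $am/\mu\le a$, as required.

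Otherwise, $z=1/a\le\mu/(1-\sigma)\le\mu+d/6$. Let $v=\int P(1-P)$. Since $\phi'(S+\gamma)\ge e^{-\gamma}\phi'(S)$, we have $v+\theta\ge d/2$. Also,

$$v\le\int_0^z(1-P)+\int_z^\infty P=z+m-2\int_0^zP .$$

Hence $\int_0^zP\le\mu-d/6\le1/D$ for every $D$ in the band. This gives $H_{D,a}[P]\le\min(a,D)$. ∎

**Lemma 3.** *For every $J$ and every $\alpha\in[1/X,1/k]$,*

$$\sum_{j\le J}\big(H_j[\mathbf 1_\alpha]-k\alpha L_j\big)\le\sum_{j\le J}\big(H_j[P_j]-k\mu_jL_j\big)+\frac\Lambda\eta+2k\theta\sum_{j\le J}L_j .$$

*Proof.* Fix $\beta\in\mathcal T$ and let $\psi(z)=\ln(1+e^z)$, so that $\psi'=\phi$. By (3), $|W_{j-1}|+|W_j|\le\gamma_j$. The mean value theorem therefore gives $\psi(S_{j+2})-\psi(S_{j+1})=\bar P_jW_j$, where

$$P_j-3\gamma_j\phi'(S_j)\le\phi(S_j-\gamma_j)\le\bar P_j\le P_j.$$

Because $u_j\ge0$, replacing $\bar P_j$ by $P_j$ creates an error only in the cost term:

$$\bar P_jW_j\le P_jW_j+3\eta\beta kL_j\gamma_j\phi'(S_j).$$

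Sum over $j$, using $\psi(0)\le1$ and $\psi(z)\ge\max(z,0)$. This yields

$$\sum_{j\le J}(\mathbf 1_\alpha-P_j)(u_j-kL_j)\le\frac1{\eta\beta}+3k\sum_{j\le J}L_j\gamma_j\phi'(S_j).$$

Now integrate over $\mathcal T$, outside which $\mathbf 1_\alpha=P_j$. The claim follows from $\int_{\mathcal T}d\beta/\beta\le\Lambda$, $3\gamma_jd_j\le\theta$ and $\int P_j=\mu_j-\theta$. ∎

**Theorem 1.** *In FlipIt with last-move feedback, Algorithm 1 has $R_{\rm per}=O(\sqrt{kT}\,\Lambda)$ against every non-adaptive attacker. For delayed attacks it has $R_{\rm per}=O(\sqrt{XT}\,\Lambda)$ for every family $(F_t)$. The constants are absolute.*

*Proof.* Fix the attack sequence, or the family $(F_t)$, and extend it arbitrarily beyond $T$. The benchmark is then deterministic, so we may fix $\alpha\in[1/X,1/k]$.

Let $J$ be the last epoch that starts before $T$. For the analysis, complete this epoch and its last period without a further restart. This changes the benefit comparison by $O(1/\eta)$, and $\sum_{j\le J}L_j\le2T$. The event $\{j\le J\}$ belongs to $\mathcal G_j$.

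**Stationary epochs:** Suppose first that epoch $j$ occupies the interval $I_j$, starts from $\nu_j$, and has no sample cut short. Its expected number of ticks is $\mu_jL_j$. By (2) and (4),

$$\mathbb E H_j[\mathbf 1_\alpha]\ge\int_{I_j}\mathbb E_{a\sim F_t}\min(1,\alpha a)\,dt. \tag{5}$$

By (2) and Lemma 2,

$$\mathbb E H_j[P_j]\le\mu_j\int_{I_j}\mathbb E_{a\sim F_t,\,D}\min(a,D)\,dt. \tag{6}$$

For delayed attacks, the right side of (6) is the expected gain from the periods that begin at the ticks of epoch $j$.

In FlipIt, the time since the defender's last move never exceeds the clock's age $D-r$. Indeed, every tick and every restart is a move. So the defender is in control whenever $D-r<A(t)$. Under $\nu_j$ this event has probability $\mu_j\mathbb E\min(A(t),D)$. The right side of (6) is thus at most the expected gain during $I_j$.

**Imperfect mixing:** We have $k\mu_j\le1+k\theta=O(1)$. Hence the gain, the surrogate gains and the cost of the ticks in epoch $j$ are all $O(L_j)$. By Lemma 1, using the true initial state changes their conditional expectations by $O(L_jk/T)$. These errors sum to $O(k)$.

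**Restarts:** By Lemma 1, the expected number of restarts is $O(1+\eta T)$. Each costs $k$. For delayed attacks, a restart also cuts one period of length at most $2X$. This changes the gain and each surrogate gain by at most $2X$. The total expected effect is $O(\kappa+\kappa\eta T)$.

Take expectations in Lemma 3 and apply (5) and (6). We obtain

$$R_{\rm per}=O\big(\Lambda/\eta+k\theta T+\kappa\eta T+\kappa\big)=O(\sqrt{\kappa T}\,\Lambda).\qquad∎$$

**Remark 1.** For delayed attacks, the theorem extends to every loss $f((D-a)^+)+k$ per period, where $f$ is convex, nondecreasing and 1-Lipschitz with $f(0)=0$. Such an $f$ satisfies $f(u)=\mathbb E(u-\xi)^+$, where $\xi\in[0,\infty]$ has the right derivative of $f$ as its distribution function. The defender draws $\xi$ itself and treats $a+\xi$ as the attack time. The theorem does not cover nonconvex losses such as the binary loss.

### 4.2 Adaptive Attackers

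We now return to FlipIt. An adaptive attacker can predict a nearly periodic clock, so the defender uses exponential waiting times. Occasionally it follows a move with a *probe*, an additional move that tests whether it is still in control. Set

$$\eta=\frac1{2\sqrt{kT}},\qquad\rho=2\eta\Lambda,\qquad w_0=\frac{k^2}T,\qquad\Gamma=\{\rho,2\rho,\dots,\lceil1/(k\rho)\rceil\rho\}.$$

Then $\max\Gamma\le2/k$ and $\ln|\Gamma|\le\Lambda$.

---

**Algorithm 2: Exponential defense with one-bit feedback**

1. **Weights.** Each $\alpha\in\Gamma$ has a weight, initially $1$, that decays exponentially at rate $\eta k\alpha$.

2. **Regular moves.** Move with intensity $\lambda$. Reset $\lambda$ to the weighted mean of $\Gamma$ at time $0$, after each regular move, and after each successful probe.

3. **Probes.** Call a regular move *fresh* if an attack occurred since the previous regular move, or since the start. At a fresh move made with intensity $\lambda$, cancel any pending probe. With probability $\rho/\lambda$, schedule a probe after a delay $w$ with density $1/(2\Lambda w)$ on $[w_0,T]$.

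4. **Update.** A probe *succeeds* if no attack occurred since its fresh move. In that case multiply the weight of each $\alpha$ by
$$1+(\alpha-\lambda)we^{-\lambda w},$$
where $\lambda$ is the intensity at which that fresh move was made.

---

Freshness and success are determined by the observed bits. The multiplier is positive because $\lambda we^{-\lambda w}\le1/e$.

A *gap* runs from an attack to the next attack, or to $T$. Its length $x$ is chosen at its start, since the attacker learns nothing until it moves again. Write

$$g_x(\alpha)=\int_0^x(1-e^{-\alpha u})\,du$$

for the gain of the exponential benchmark in such a gap.

**Lemma 4.** *Condition on the history at the start of a gap and on its length $x$. Let $\lambda$ be the current intensity. The defender's expected gain in the gap is at least $g_x(\lambda)$. Let $Q(\alpha)$ be the multiplier applied in step 4 during the gap, or $1$ if there is none. Then*

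$$\mathbb E\,[1/Q(\alpha)]\le e^{-\eta Y(\alpha)},\qquad\text{where }Y(\alpha)=g_x(\alpha)-g_x(\lambda)-\alpha w_0x .$$

*Proof.* A probe left over from an earlier gap cannot succeed. So the intensity stays at $\lambda$ until the first regular move, which comes after an exponential time $v$. This proves the first claim.

That move is the only fresh move of the gap. A successful probe therefore occurs with density $\eta e^{-\lambda v}/w$ on the set $\Omega=\{v\ge0,\ w\ge w_0,\ v+w\le x\}$.

Put $b=\alpha-\lambda\ge-\lambda$ and $q=we^{-\lambda w}$. If $b\ge0$, then $1+bq\le e^{bw}$. If $b<0$, then $q\le w/(1+|b|w)$, so $1+bq\ge1/(1+|b|w)\ge e^{bw}$. In both cases $b/(1+bq)\ge be^{-bw}$. Consequently,

$$\mathbb E\Big[1-\frac1{Q(\alpha)}\Big]=\eta\iint_\Omega\frac{b\,e^{-\lambda(v+w)}}{1+bq}\,dv\,dw\ge\eta\iint_\Omega be^{-bw}e^{-\lambda(v+w)}\,dv\,dw .$$

Over the whole triangle $v+w\le x$, the last integral would equal

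$$\int_0^xe^{-\lambda u}(1-e^{-bu})\,du=g_x(\alpha)-g_x(\lambda).$$

The part with $w<w_0$ contributes at most $\alpha w_0x$. Hence $\mathbb E[1/Q(\alpha)]\le1-\eta Y(\alpha)\le e^{-\eta Y(\alpha)}$. ∎

**Theorem 2.** *Against every adaptive attacker, Algorithm 2 has $R_{\exp}\le7\sqrt{kT}\,\Lambda$.*

*Proof.* Unlabelled sums and products range over gaps. Let $\lambda_t$ be the intensity at time $t$.

**Estimation:** By Lemma 4, the partial products of $e^{\eta Y(\alpha)}/Q(\alpha)$ form a nonnegative supermartingale. Sum over $\alpha\in\Gamma$ and apply Jensen's inequality to get

$$\mathbb E\max_{\alpha\in\Gamma}\Big[\eta\sum Y(\alpha)-\sum\ln Q(\alpha)\Big]\le\Lambda. \tag{7}$$

**Aggregation:** Let $M_t$ be the total weight multiplied by $\exp(\eta k\int_0^t\lambda_s\,ds)$. Let $\bar\alpha_t$ be the weighted mean of $\Gamma$. Between updates,

$$\frac{d}{dt}\ln M_t=\eta k(\lambda_t-\bar\alpha_t),\qquad\frac{d\bar\alpha_t}{dt}=-\eta k\operatorname{Var}_t(\alpha)\in[-2\eta\bar\alpha_t,\,0].$$

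In particular, just before a successful probe, $\bar\alpha_t$ is at most the value $\lambda$ used in its multiplier. So updates never increase $M_t$.

Let $e_t$ be the time since the intensity was last reset. Then $\lambda_t-\bar\alpha_t\le2\eta\lambda_te_t$. Moreover, $\mathbb E\int_0^T\lambda_te_t\,dt$ is the expected sum of $e_{t-}$ over regular moves, which is at most $T$. Thus $\mathbb E\ln M_T\le\Lambda+2\eta^2kT$. Bounding each weight by the total weight gives

$$\mathbb E\max_{\alpha\in\Gamma}\Big[\sum\ln Q(\alpha)-\eta k\int_0^T(\alpha-\lambda_t)\,dt\Big]\le\Lambda+2\eta^2kT. \tag{8}$$

**Remaining costs:** Add (7) and (8) and divide by $\eta$. Before the first attack, the defender and the benchmark have equal gains. Afterwards, the defender's expected gain is at least $\mathbb E\sum g_x(\lambda)$, by Lemma 4.

Regular moves cost $k\,\mathbb E\int\lambda_t\,dt$ in expectation, and probes cost at most $k\rho T$. Rounding the benchmark rate up to $\Gamma$ costs at most $k\rho T$. The terms $\alpha w_0x$ sum to at most $2k$. Therefore

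$$R_{\exp}\le2\Lambda/\eta+2\eta kT+2k\rho T+2k\le7\sqrt{kT}\,\Lambda.\qquad∎$$

**Remark 2.** If the attacker makes $n\ge1$ moves, concavity gives

$$B_{\exp}(\alpha)\ge T-\frac n\alpha\big(1-e^{-\alpha T/n}\big)-k\alpha T.$$

Up to the regret, the defender attains the best such guarantee without knowing $n$. The Appendix also shows that two players who both run Algorithm 2 approach the equilibrium of the exponential game.

### 4.3 Limits of Learning

Exponential play wastes many moves, so one might hope to compete with something more regular. The next theorem rules this out.

**Theorem 3.** *Let $c$ describe a stationary strategy of rate one, and fix $k>0$.*

1. *If $\int_0^xc(u)\,du\le x-1+e^{-x}$ for all $x>0$, then $B_c(\alpha)\le B_{\exp}(\alpha)$ for all rates and all attack sequences. Algorithm 2 then has $R_c\le7\sqrt{kT}\,\Lambda$.*
2. *Otherwise, a single attacker with one-bit feedback forces $R_c=\Omega(T)$ on every defender, even one with full-history feedback.*

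*Proof.* The first part follows by comparing the two benchmarks on each gap.

For the second, choose $x$ with $\int_0^xc=x-m+\Delta$, where $m=1-e^{-x}$ and $\Delta>0$. Choose a benchmark rate $\alpha$ with $k\alpha\le\Delta/(2x)$, and measure time in units of $1/\alpha$. We may then assume $\alpha=1$ and $kx\le\Delta/2$.

Let $Z$ have density $e^{z-x}/m$ on $[0,x]$, so that $\mathbb P(Z\ge z)=(1-e^{z-x})/m$ there. Integrating this tail shows that, for every $r\in(0,\infty]$,

$$\mathbb E\min(Z,r)-\mathbb P(Z\ge r)=\frac{\min(x,r)-m}{m}. \tag{9}$$

Set $\epsilon=k/(k+m)$ and $h=\epsilon\Delta/(4+4k)$. The attacker moves at time $0$ and then plays in cycles. Each cycle starts at the move that ended the previous one, and uses new random choices:

- With probability $\epsilon$, wait for time $x$ and then move.
- Otherwise, draw $Z$. Move every $h$ time units and also at time $Z$. End the cycle at time $Z$, or earlier upon finding the defender in control.

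Suppose that the defender's next move comes $r$ after the start of a cycle. That move has already been scheduled, so the cycle's random choices are independent of $r$. We bound the benchmark's benefit minus the defender's benefit in the cycle.

In a cycle of the first kind, the benchmark earns $x-m+\Delta-kx$ and the defender earns at most $x-\min(x,r)$. The difference is at least

$$\min(x,r)-m+\Delta/2 .$$

A cycle of the second kind lasts at most $\min(Z,r)+h$. The defender gains at most $h$, and pays at least $k$ if $r\le Z$. The difference is at least

$$-k\big(\min(Z,r)-\mathbb I(Z\ge r)\big)-(1+k)h .$$

Since $(1-\epsilon)k/m=\epsilon$, identity (9) cancels all dependence on $r$. These lower bounds thus have conditional mean at least $\epsilon\Delta/2-(1+k)h=\epsilon\Delta/4$, and they are uniformly bounded.

At least $T/x$ cycles start before $T$. Their number has finite mean, because a cycle lasts either $x$ or at least $\min(h,Z)$. Truncating the last cycle at $T$ lowers the bound by $O(1)$. Optional stopping gives $R_c\ge\epsilon\Delta T/(4x)-O(1)$. ∎

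**Remark 3.** A renewal strategy with mean one and variance $s^2$ has $\int_0^\infty(1-c)=(1+s^2)/2$. The second case therefore applies whenever $s<1$. This includes the periodic, uniform and delayed exponential strategies.

Finally, the FlipIt bounds in Theorems 1 and 2 are tight up to the factor $\Lambda$. The proof is in the Appendix.

**Theorem 4.** *For every defender with full-history feedback, some non-adaptive attacker gives $R_{\rm per}\ge R_{\exp}\ge\sqrt{kT}/64$.*

## Appendix

### Proof of Lemma 1

**Mixing:** Rescale a clock so that $\mu=1$. From any state, its first $\lceil1/\sigma\rceil$ ticks occur within time $2/\sigma$. With probability at least $1-1/e$, one of them is a redraw.

The time between two redraws is $ND$, where $N$ is geometric with parameter $\sigma$ and $D$ is uniform on the band. For $y\in[1/\sigma,4/\sigma]$, the interval $[y/(1+\sigma),y/(1-\sigma)]$ has length at least $2$. It therefore contains an integer $n\le5/\sigma$. The density of $ND$ at $y$ is then at least

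$$\sigma(1-\sigma)^{n-1}\cdot\frac1{2n\sigma}\ge\frac{e^{-6}\sigma}{10}.$$

So from every initial state, the time of the second redraw has density at least $c_1\sigma$ on $[3/\sigma,4/\sigma]$, for an absolute constant $c_1>0$. After a redraw, the clock evolves independently of its past. Any two copies can thus be coupled by time $4/\sigma$ with probability at least $c_1$. In the original units this time is $48/d$.

At the end of epoch $j-1$, the conditional law of the state is therefore within $(1-c_1)^{\lfloor C_0\Lambda/48\rfloor}\le k/T$ of $\nu_{j-1}$, provided $C_0$ is large. The kernel of the coupling step is determined by $\mathcal G_j$. It maps $\nu_{j-1}$ to $\nu_j$ and cannot increase total variation distance. This proves the first claim.

**Restarts:** The restart probability is at most $\|\nu_j-\nu_{j-1}\|_{\rm TV}+k/T$. By (3), both $|S_j-S_{j-1}|$ and $|\gamma_j-\gamma_{j-1}|$ are $O(\eta L_j)$. Since $\ln\phi'$ is 1-Lipschitz,

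$$|\mu_j-\mu_{j-1}|+|d_j-d_{j-1}|=O(\eta L_jd_j).$$

The endpoints $1/\mu\pm d/(12\mu^2)$ of the band thus move by $O(\eta L_jd_j/\mu_j^2)$. This is an $O(\eta L_j)$ fraction of the band's width. All periods in the two bands are within a constant factor of each other. Hence $\|\nu_j-\nu_{j-1}\|_{\rm TV}=O(\eta L_j)$.

Finally, $d_j\le\theta+1/k$ and $\eta\ge1/T$ imply $\eta L_j\ge k/(200T)$. This absorbs the term $k/T$. ∎

### Proof of Theorem 4

Let $n=\lfloor\sqrt{T/k}/8\rfloor$ and split $[0,T]$ into $n$ windows of length $x=T/n\ge8\sqrt{kT}$. Choose $h\le k/2$ such that $x/h$ is an integer. The base attacker moves at all multiples of $h$, including $0$. Let $N$ be the defender's expected number of moves against it.

Each of these moves gains at most $h$, while $\sup_\alpha B_{\exp}(\alpha)\ge0$. If $N\ge n/2$, the regret is at least $kn/4\ge\sqrt{kT}/64$.

Otherwise, there is a window whose interior contains a defender move with probability below $1/2$. Delete the attacks in that interior. The probability does not change, because the feedback received before the window is the same. The defender's expected benefit is now at most $x/2$. The exponential benchmark with $\alpha=1/\sqrt{kT}$ earns at least $x-2\sqrt{kT}\ge3x/4$. The regret is at least $x/4\ge2\sqrt{kT}$. ∎

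### Two Learning Players

Let players $0$ and $1$ have move costs $k_0$ and $k_1$. If they play exponentially at rates $\alpha_0$ and $\alpha_1$, player $i$ earns $\alpha_i/(\alpha_0+\alpha_1)-k_i\alpha_i$ per unit time. This game has the equilibrium $\alpha_i^*=k_{1-i}/(k_0+k_1)^2$.

**Theorem 5.** *Suppose that each player runs Algorithm 2, knowing only its own cost and $T$. Their intensities satisfy*

$$\frac1T\,\mathbb E\int_0^T\sum_{i=0}^1(\lambda_i(t)-\alpha_i^*)^2\,dt=O\Big(\frac{\log T}{\sqrt T}\Big),$$

*with a constant depending only on $k_0$ and $k_1$.*

*Proof.* Theorem 2 applies to both players. For the player who starts without control, treat time $0$ as a move of the opponent.

Fix one player and a benchmark rate $\alpha$. Let $\lambda_t$ and $\rho$ be the opponent's intensity and probe parameter, and put $V_t=e^{-\alpha A(t)}$. The process $(1-V_t)/(\alpha+\lambda_t)$ lies in $[0,1/\alpha]$ and drops to zero at each opposing move. Apart from probes, its compensated drift is $V_t-\lambda_t/(\alpha+\lambda_t)$. Hence

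$$\mathbb E\int_0^T(1-V_t)\,dt\ge\mathbb E\int_0^T\frac{\alpha}{\alpha+\lambda_t}\,dt-\frac{1+\rho T}{\alpha}.$$

The two expected benefits sum to at most $T-\mathbb E\int_0^T(k_0\lambda_0+k_1\lambda_1)\,dt$. Add the regret bounds for the benchmark rates $\alpha_0^*$ and $\alpha_1^*$. This gives

$$\mathbb E\int_0^T\Big[\sum_i\Big(\frac{\alpha^*_{1-i}}{\alpha^*_{1-i}+\lambda_i}+k_i(\lambda_i-\alpha_i^*)\Big)-1\Big]dt=O(\sqrt T\log T).$$

The integrand equals $\sum_ik_i(\lambda_i-\alpha_i^*)^2/(\lambda_i+\alpha_{1-i}^*)$. The claim follows because $\lambda_i\le2/k_i$. ∎
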